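# Multi-View Dimensionality Reduction under Approximate Conditional Independence: The Exact Loss of CCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression of a target $Y$ on two views $X=(X^{(1)},X^{(2)})$, using features computed from unlabeled data. Foster, Johnson, Kakade and Zhang proved that Canonical Correlation Analysis (CCA) gives $2k$ features that lose nothing, provided a $k$-dimensional hidden state makes the views exactly uncorrelated. We allow any correlation up to $\delta$ to remain. If the $k$-th canonical value $\lambda_k$ exceeds $\delta$, then CCA loses at most the fraction
$$\frac{\delta^2(1-\lambda_k^2)}{\lambda_k^2(1-\delta^2)}$$
of $R^2$, whether one predicts from one view or from both. The constant is exact. If $\lambda_k\le\delta$, every unsupervised reduction of a view can lose everything.

We also find the exact price of using between $k$ and $2k-2$ features. The lower bounds hold for each unlabeled distribution separately, and against nonlinear features. Finally, we show that when the views are also $\epsilon$-redundant, the two errors multiply: the loss is of order $\epsilon\delta^2$.

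## 1 Introduction

In two-view semi-supervised learning, pairs $(X^{(1)},X^{(2)})$ are plentiful and values of the target $Y$ are scarce. One hopes that the dependence between the views points to a few features that suffice for predicting $Y$.

Foster et al. [2008] made this precise. Suppose a linear hidden state $H\in\mathbb R^k$ makes the two views and the target conditionally uncorrelated, and each view is correlated with every direction of $H$. Their main theorem (Theorem 3 there) says that the top $k$ canonical variables of each view preserve three best linear predictors: the one from $X^{(1)}$, the one from $X^{(2)}$, and the one from both.

This hypothesis forces the cross-covariance of the views to have rank exactly $k$. Yet two photographs of an object share lighting and background as well as the object, and any number of weak dependencies can survive conditioning on $H$. Foster et al. observe that their real data show no clear gap in the canonical values, and they leave open how methods compare when the hypothesis is only approximate.

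We assume only that, after $H$ is regressed out, no feature of one view has correlation above $\delta$ with a feature of the other. The number of surviving correlations is unrestricted, and $\delta$ need not be small. We analyze the following procedure.

1. From unlabeled data, compute the top $k$ pairs $(u_i,v_i)$ of canonical variables.
2. For a budget of $k+j$ features, where $0\le j\le k$, keep all $k$ sums $u_i+v_i$ and the first $j$ differences $u_i-v_i$.
3. Fit $Y$ to these features by least squares on the labeled data.

**Algorithm 1:** Regression on Canonical Sums and Differences

With $j=k$ this is the algorithm of Foster et al. We bound its loss for every $j$, and then show in what sense no other unsupervised features do better.

### 1.1 Related Work

The conditional independence analysis of Foster et al. [2008] builds on Ando and Zhang [2007], and their redundancy analysis on Kakade and Foster [2007]. Lu and Foster [2012] reduce $2k$ to $k$ by using a third view and exact independence. Tripathi et al. [2008] proposed summing the canonical variables of the views. Theorem 4 gives the price of doing so.

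The closest work on approximate independence is Lee et al. [2021], extended by Du and Xiang [2024]. Their main bounds concern prediction from one view. For CCA, Lee et al. bound the error by a multiple of the squared ratio between a residual dependence and the ability of the other view to predict the hidden state. Theorem 6 gives the exact bound of this kind under our assumption. Their dependence measure is normalized by total rather than residual variances, and it is at most our $\delta$. So their bound applies under our assumption, but our constants are not claimed under theirs.

Standard perturbation theory [Wedin, 1972] bounds the loss by $\delta^2/\lambda_k^2$ for one view, and hence by $2\delta^2/((1-\delta)\lambda_k^2)$ for both. Theorem 3 improves each by an unbounded factor. Ma and Li [2020] found a factor $1-\lambda_k^2$ in the sampling error of CCA, which is a different source of loss.

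Under redundancy, Tosh et al. [2021] analyze nonlinear embeddings. Johnson et al. [2023] show that spectral features of one view are minimax optimal for approximately view-invariant targets. We know of no earlier minimax result under approximate conditional independence.

Two of our tools are classical. Lemma 9 is a known fact about contractions in indefinite inner product spaces, which we derive from the inertia formula of Haynsworth [1968]. The dimension counting in our lower bounds is standard for Kolmogorov widths [Pinkus, 1985].

## 2 Multi-View Assumptions

All random variables have finite second moments, and $\langle x,y\rangle=\mathbb E[xy]$. An intercept can be handled by centering. Let $\mathcal X_\ell$ be the linear span of the coordinates of $X^{(\ell)}$, let $d_\ell$ be its dimension, and put $\mathcal X=\mathcal X_1+\mathcal X_2$.

We normalize $\mathbb E Y^2=1$. Then $R^2_{Z,Y}$ is the squared norm of the projection of $Y$ onto the span of the coordinates of $Z$. This projection is the best linear predictor of $Y$ from $Z$.

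### 2.1 Approximate Hidden States

Given a random vector $H$, let $\mathcal H$ be the span of its coordinates and $P$ the projection onto $\mathcal H$. Write $\tilde x=x-Px$ for the residual of $x$.

**Definition.** Let $0\le\delta<1$. We call $H$ (or $\mathcal H$) a *$\delta$-hidden state* if
$$|\langle\tilde x,\tilde y\rangle|\le\delta\,\|\tilde x\|\,\|\tilde y\|\qquad\text{for all }x\in\mathcal X_1,\ y\in\mathcal X_2,\tag{1}$$
$$\langle\tilde Y,x\rangle=0\qquad\text{for all }x\in\mathcal X.\tag{2}$$

Condition (1) bounds the largest partial canonical correlation of the views given $H$. Condition (2) holds automatically if $Y$ is a coordinate of $H$.

**Assumption 1.** (Approximate Independence) *There is a $\delta$-hidden state of dimension at most $k$, where $1\le k\le\min(d_1,d_2)$.*

A linear hidden state in the sense of Foster et al. is a $0$-hidden state, because then $\tilde x=x-\mathbb E[x\mid H]$. We do not assume that conditional means are linear or that $H$ is predictable.

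### 2.2 Redundancy

The second assumption is that of Kakade and Foster [2007]. It is needed only for the result of Section 5.

**Assumption 2.** ($\epsilon$-Redundancy) *For $\ell=1,2$, we have $R^2_{X^{(\ell)},Y}\ge R^2_{X,Y}-\epsilon$.*

## 3 CCA and Projections

CCA produces orthonormal bases $(u_i)$ of $\mathcal X_1$ and $(v_i)$ of $\mathcal X_2$ with
$$\langle u_i,v_j\rangle=\lambda_i\mathbf 1\{i=j\},\qquad 1\ge\lambda_1\ge\lambda_2\ge\dots\ge0 .$$
We put $\lambda_i=0$ for $i>\min(d_1,d_2)$. The CCA projections are
$$\Pi_kX^{(1)}=(u_1,\dots,u_k),\qquad \Pi_kX^{(2)}=(v_1,\dots,v_k),\qquad \Pi_kX=(\Pi_kX^{(1)},\Pi_kX^{(2)}).$$
Throughout, $Z$ stands for any of $X^{(1)}$, $X^{(2)}$ and $X$. The *loss* of CCA is
$$\Delta(Z)=R^2_{Z,Y}-R^2_{\Pi_kZ,Y}.$$
It equals the mean squared difference between the best linear predictors before and after projection.

The normalized sums and differences are
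$$p_i=\frac{u_i+v_i}{\sqrt{2(1+\lambda_i)}},\qquad q_i=\frac{u_i-v_i}{\sqrt{2(1-\lambda_i)}},$$
with $q_i=0$ if $\lambda_i=1$. The nonzero ones are orthonormal. Algorithm 1 uses the features $\Pi_{k,j}X=(p_1,\dots,p_k,q_1,\dots,q_j)$.

## 4 Dimensionality Reduction Under Approximate Conditional Independence

This section states the main results, which are proved in Section 6. When $\lambda_k>\delta$, define
$$L(\mu)=\frac{(\delta^2-\mu^2)(1-\lambda_k^2)}{(\lambda_k^2-\mu^2)(1-\delta^2)},\qquad G(\mu)=\frac{(1-\lambda_k)(\mu+\delta)}{(1-\delta)(\mu+\lambda_k)} .$$

**Theorem 3.** *Let Assumption 1 hold with $\lambda_k>\delta$, and put*
$$L=L(0)=\frac{\delta^2(1-\lambda_k^2)}{\lambda_k^2(1-\delta^2)}<1 .$$
*Then exactly $k$ canonical values exceed $\delta$, and:*

1. $R^2_{\Pi_kX^{(1)},Y}\ge(1-L)\,R^2_{X^{(1)},Y}$.
2. $R^2_{\Pi_kX^{(2)},Y}\ge(1-L)\,R^2_{X^{(2)},Y}$.
3. $R^2_{\Pi_kX,Y}\ge(1-L)\,R^2_{X,Y}$.

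The hypotheses of Foster et al. give $\delta=0$ and $\lambda_k>0$, so their main theorem is the case $L=0$. The bound does not depend on any dimension. Their predictability assumption is replaced by a condition on $\lambda_k$, which unlabeled data reveal.

Condition (2) can be relaxed as well. If the projection of $\tilde Y$ onto $\mathcal X$ has norm $\eta$, then applying the theorem to $PY$ and using the triangle inequality gives $\Delta(Z)\le(\sqrt L+\eta)^2$.

The next result goes below $2k$ features.

**Theorem 4.** *Let Assumption 1 hold with $\lambda_k>\delta$. For $0\le j<k$,*
$$R^2_{\Pi_{k,j}X,Y}\ge\bigl(1-G(\lambda_{j+1})\bigr)R^2_{X,Y}.$$
*In particular, the $k$ sums alone lose at most the fraction $G(1)=\dfrac{(1-\lambda_k)(1+\delta)}{(1+\lambda_k)(1-\delta)}$.*

To state optimality, fix the distribution of $X$, together with $k$ and $\delta$. The *minimax loss with $r$ features* is
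$$M_r(Z)=\inf_\phi\ \sup_{H,Y}\ \bigl(R^2_{Z,Y}-R^2_{\phi(X),Y}\bigr).$$
Here $\phi$ is any square-integrable map into $\mathbb R^r$, possibly nonlinear, chosen with full knowledge of the distribution of $X$. The supremum is over joint distributions of $(X,H,Y)$ that have this marginal and satisfy Assumption 1. By Lemma 10 below, such distributions can exist only if $\lambda_{k+1}\le\delta$.

**Theorem 5.** *Take any distribution of $X$ with $\lambda_1<1$ and $\lambda_{k+1}\le\delta$.*

1. *If $r<d_1$, and either $\lambda_k\le\delta$ or $r<k$, then $M_r(X^{(1)})=M_r(X)=1$.*

*Suppose now that $\lambda_k>\delta$.*

2. *If $k\le r<d_1$, then $M_r(X^{(1)})=L(\lambda_{d_1+k-r})$.*
3. *If $2k\le r<d_1$, then $L(\lambda_{d_1+k-r})\le M_r(X)\le L$.*
4. *If $k\le r\le2k-2$, then $M_r(X)=G(\lambda_{r-k+1})$. Moreover $(1-\lambda_k)/2\le M_{2k-1}(X)\le G(\lambda_k)$, and these two bounds agree when $\delta=0$.*

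Part 1 shows that the hypothesis $\lambda_k>\delta$ is necessary. In parts 2 and 3, the minimax loss is exactly $L$ whenever $\lambda_{d_1+k-r}=0$, for instance when $d_1>d_2+r-k$. Thus the constant in Theorem 3 cannot be improved by any fixed number of extra features.

Part 2 has an unexpected consequence. For one view, the optimal features beyond the top $k$ are the *least* correlated canonical variables. Part 4 is informative even under exact independence: on every unlabeled distribution covered by the theorem, using $2k-1$ features instead of $2k$ costs exactly $(1-\lambda_k)/2$.

If we know that the other view predicts $H$ well, then a guarantee survives even when $\lambda_k\le\delta$.

**Theorem 6.** *Let Assumption 1 hold, and suppose $R^2_{X^{(2)},h}\ge\rho^2$ for every unit $h\in\mathcal H$, where $\delta<\rho\le1$. Then*
$$\Delta(X^{(1)})\le\left(\frac{\delta\rho}{1-\sqrt{(1-\rho^2)(1-\delta^2)}}\right)^2 .$$
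*For every $r$ there is a Gaussian distribution of $X$ on which any $r$ features of $X^{(1)}$ lose this much, for some $H$ and $Y$ satisfying these hypotheses.*

This bound lies between $\delta^2/\rho^2$ and $4\delta^2/\rho^2$.

### 4.1 Examples: Approximate Hidden State Models

#### 4.1.1 Gaussian views

For centered, jointly Gaussian variables, a $0$-hidden state gives true conditional independence. The hidden states built for Theorem 5 are linear in $X$. So for Gaussian $X$ and $\delta=0$, the lower bounds hold inside the model of Foster et al.

For a sense of scale, let $\lambda_k=0.95$ and $\delta=0.5$. The perturbation bound of Section 1.1 for both views exceeds $1$. Theorem 3 says that $2k$ features keep over $96\%$ of $R^2$, and Theorem 4 says that $k$ features keep over $92\%$.

Foster et al. ask how CCA differs from the auxiliary problem method, which keeps the top left singular vectors of $\Sigma_{11}^{-1}\Sigma_{12}$, where $\Sigma_{\ell m}=\mathbb E[X^{(\ell)}X^{(m)\top}]$. The two agree at $\delta=0$, but the latter has no guarantee for any $\delta>0$. Take $k=1$, $\lambda_1>\lambda_2=\delta$ and $H=Y=u_1$, and let
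$$X^{(1)}=(u_1,u_2),\qquad X^{(2)}=(v_2+cv_1,\ v_2-cv_1),\qquad 0<c<\delta/\lambda_1 .$$
Then $H$ is a $\delta$-hidden state, $\Sigma_{11}=I$, and $\Sigma_{12}\Sigma_{12}^\top=\mathrm{diag}(2c^2\lambda_1^2,2\delta^2)$. For the first view the method keeps $u_2$ and loses everything, while CCA loses nothing.

#### 4.1.2 Discrete views

Let the views take finitely many values, let $H$ take $k$ values, and encode all three by indicator vectors. Suppose that $Y$ is independent of $X$ given $H$. Suppose also that, given each value of $H$, the maximal correlation between the views is at most $\delta$. By Cauchy–Schwarz, $H$ is a $\delta$-hidden state, and the first statement of Theorem 3 now concerns the Bayes predictor $\mathbb E[Y\mid X^{(1)}]$.

For the Bayes predictor from both views, Theorem 4 of Foster et al. uses the $k^2$ features $u_iv_j/D$, where $D(x_1,x_2)=\Pr(x_1,x_2)/(\Pr(x_1)\Pr(x_2))$. These features are also stable. Put
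$$\gamma=\sum_{h,x_1,x_2}\bigl|\Pr(h,x_1,x_2)-\Pr(h)\Pr(x_1|h)\Pr(x_2|h)\bigr| .$$

**Corollary 7.** *In this model, let $\lambda_k>\delta$, and assume $|Y|\le1$ in place of $\mathbb EY^2=1$. Some linear combination $\hat Y$ of the $k^2$ features satisfies*
$$\mathbb E\bigl|\mathbb E[Y|X]-\hat Y\bigr|\le\gamma+2\sqrt{kL}+kL .$$

*Proof.* Let $\pi_h=\Pr(h)$, $f_h=\Pr(x_1|h)/\Pr(x_1)$ and $g_h=\Pr(x_2|h)/\Pr(x_2)$. Let $\hat f_h,\hat g_h$ be their projections onto the top $k$ canonical variables of the respective views.

The unit target $\mathbf 1\{H=h\}/\sqrt{\pi_h}$ has best predictors $\sqrt{\pi_h}f_h$ and $\sqrt{\pi_h}g_h$. By Theorem 3, both $\|f_h-\hat f_h\|$ and $\|g_h-\hat g_h\|$ are at most $e_h=\sqrt{L/\pi_h}$. Since $f_h$ and $g_h$ have $L^1$ norm one, $f_hg_h-\hat f_h\hat g_h$ has $L^1$ norm at most $2e_h+e_h^2$ under the product of the marginals.

Take $\hat Y=\sum_h\pi_h\mathbb E[Y|h]\,\hat f_h\hat g_h/D$. Its error is at most $\gamma+\sum_h\pi_h(2e_h+e_h^2)$, and $\sum_h\sqrt{\pi_h}\le\sqrt k$. □

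## 5 Dimensionality Reduction Under Both Assumptions

Foster et al. treat redundancy separately from independence. Their Theorem 5 says that discarding the canonical values below $\lambda$ costs one view at most $4\epsilon/(1-\lambda)$. In fact the two assumptions reinforce each other.

**Theorem 8.** *Under Assumption 2, for any $k$ with $\lambda_{k+1}<1$, we have $\Delta(Z)\le4\epsilon/(1-\lambda_{k+1}^2)$. If Assumption 1 also holds and $\lambda_k>\delta$, then*
$$\Delta(Z)\le\frac{\delta^2}{\lambda_k^2}\cdot\frac{4\epsilon}{1-\lambda_{k+1}^2}.$$

The first bound is a small sharpening of theirs. The new point is the factor $\delta^2/\lambda_k^2$: the loss vanishes if either assumption is exact.

The second bound is tight up to the constant $4$. Take $k=1$, $\lambda_2=0$ and $H=Y=\sqrt{1-L}\,u_1+\sqrt L\,u_2$, which is a $\delta$-hidden state by Lemma 11 below. Then $\epsilon=(1-\lambda_1^2)/(1-\delta^2)$ and $\Delta(X)=\epsilon\delta^2/\lambda_1^2$.

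## 6 Proofs

For the upper bounds we may assume $d_1=d_2=d$. To arrange this, pad the smaller view with orthonormal variables that are orthogonal to $X$, $H$ and $Y$. This preserves both assumptions, the canonical values, and every $R^2$. Write
$$a_i=\langle Y,u_i\rangle,\qquad b_i=\langle Y,v_i\rangle,\qquad w_i^+=\langle Y,p_i\rangle^2,\qquad w_i^-=\langle Y,q_i\rangle^2,$$
so that
$$(a_i\pm b_i)^2=2(1\pm\lambda_i)\,w_i^\pm.\tag{3}$$
Let $w_i$ be $a_i^2$, $b_i^2$ or $w_i^++w_i^-$ according as $Z$ is $X^{(1)}$, $X^{(2)}$ or $X$. Then $R^2_{Z,Y}=\sum_iw_i$ and $\Delta(Z)=\sum_{i>k}w_i$.

### 6.1 Proof of Theorems 3 and 4

The plan is to eliminate the unknown $H$ and obtain linear inequalities in the weights. Let $n_+$ denote the number of positive eigenvalues of a symmetric matrix.

**Lemma 9.** *Let $N$ and $S$ be invertible symmetric matrices with $n_+(N)=n_+(S)$. If $N\preceq FSF^\top$, then $F^\top N^{-1}F\succeq S^{-1}$.*

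*Proof.* The matrix $\begin{pmatrix}N&F\\F^\top&S^{-1}\end{pmatrix}$ is congruent to both $N\oplus(S^{-1}-F^\top N^{-1}F)$ and $(N-FSF^\top)\oplus S^{-1}$. The second has $n_+(S)$ positive eigenvalues. Hence $S^{-1}-F^\top N^{-1}F$ has none. □

**Lemma 10.** *Assumption 1 implies $\lambda_{k+1}\le\delta$. If moreover $\delta<t<\lambda_k$, then for each choice of $Z$,*
$$\sum_i\frac{1-\lambda_i^2}{\lambda_i^2-t^2}\,w_i\ge0 .\tag{4}$$
*Also, with $\psi(\mu)=(1-\mu)/(\mu-t)$,*
$$\sum_i\bigl(\psi(\lambda_i)w_i^++\psi(-\lambda_i)w_i^-\bigr)\ge0.\tag{5}$$

*Proof.* If $d>k$, some unit $x\in\mathrm{span}(u_1,\dots,u_{k+1})$ is orthogonal to $\mathcal H$. For every $y\in\mathcal X_2$ we then have $\langle x,y\rangle=\langle\tilde x,\tilde y\rangle\le\delta\|y\|$. The projection of $x$ onto $\mathcal X_2$ has norm at least $\lambda_{k+1}$, so $\lambda_{k+1}\le\delta$.

Let $h_1,\dots,h_k$ be an orthonormal basis of $\mathcal H$, completed by zeros if necessary. Define
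$$A_1=(\langle u_i,h_j\rangle),\qquad A_2=(\langle v_i,h_j\rangle),\qquad c=(\langle Y,h_j\rangle).$$
By (2), $Y$ and $PY$ have the same projection onto $\mathcal X$. Therefore $a=A_1c$, $b=A_2c$ and $|c|^2\ge R^2_{X,Y}$. With $\Lambda=\mathrm{diag}(\lambda_i)$, set
$$N=\begin{pmatrix}-tI_d&\Lambda\\\Lambda&-tI_d\end{pmatrix},\qquad S=\begin{pmatrix}-tI_k&I_k\\I_k&-tI_k\end{pmatrix},\qquad F=\begin{pmatrix}A_1&0\\0&A_2\end{pmatrix}.$$
At the coefficient vector of a pair $(x,y)\in\mathcal X_1\times\mathcal X_2$, the quadratic form of $N-FSF^\top$ equals
$$2\langle\tilde x,\tilde y\rangle-t\|\tilde x\|^2-t\|\tilde y\|^2,$$
which is at most $0$ by (1).

The eigenvalues of $N$ are $-t\pm\lambda_i$, and those of $S$ are $-t\pm1$. Since $\lambda_{k+1}<t<\lambda_k$, both matrices are invertible with $n_+=k$. So Lemma 9 applies. Evaluating its conclusion at the vector $(\alpha c,\beta c)$ gives, for all real $\alpha$ and $\beta$,
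$$\sum_i\frac{t\alpha^2a_i^2+2\lambda_i\alpha\beta\,a_ib_i+t\beta^2b_i^2}{\lambda_i^2-t^2}\ \ge\ |c|^2\,\frac{t\alpha^2+2\alpha\beta+t\beta^2}{1-t^2}.\tag{6}$$

*One view.* Take $(\alpha,\beta)=(1,0)$, divide by $t$, and use $|c|^2\ge\sum_ia_i^2$. This gives
$$0\le\sum_ia_i^2\Bigl(\frac1{\lambda_i^2-t^2}-\frac1{1-t^2}\Bigr)=\frac1{1-t^2}\sum_i\frac{1-\lambda_i^2}{\lambda_i^2-t^2}\,a_i^2 ,$$
which is (4) for $X^{(1)}$. The case of $X^{(2)}$ is symmetric.

*Both views.* Let $\sum'$ run over the pairs $(\mu,w)=(\lambda_i,w_i^+)$ and $(\mu,w)=(-\lambda_i,w_i^-)$. Take $(\alpha,\beta)=(1,1)$ and $(1,-1)$ in (6), and use (3). We obtain
$${\sum}'\,\frac{1+\mu}{\mu-t}\,w\ge\frac{2|c|^2}{1-t},\qquad\qquad{\sum}'\,\frac{1+\mu}{\mu+t}\,w\le\frac{2|c|^2}{1+t}.\tag{7}$$
Subtract $1+t$ times the second inequality from $1-t$ times the first. The right sides cancel, and
$$(1+\mu)\Bigl(\frac{1-t}{\mu-t}-\frac{1+t}{\mu+t}\Bigr)=2t\,\frac{1-\mu^2}{\mu^2-t^2}.$$
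This proves (4) for $X$. Finally, (5) follows from the first inequality in (7), because $|c|^2\ge\sum'w$ and
$$\frac{1+\mu}{\mu-t}-\frac2{1-t}=\frac{1+t}{1-t}\,\psi(\mu).\qquad\square$$

We use Lemma 10 through the following observation. Suppose a linear combination of nonnegative weights is nonnegative. Suppose also that the kept weights have coefficients at most $\alpha\ge0$, and the discarded weights have coefficients at most $-\beta<0$. Then the discarded weights make up at most the fraction $\alpha/(\alpha+\beta)$ of the total.

*Proof of Theorem 3.* We prove slightly more, for use in Theorem 5. Let $0\le\mu\le\delta$, and discard any set of indices $i>k$ that all have $\lambda_i\ge\mu$. The function $(1-x)/(x-t^2)$ decreases on each side of $t^2$. So the observation applies to (4) with
$$\alpha=\frac{1-\lambda_k^2}{\lambda_k^2-t^2},\qquad\beta=\frac{1-\mu^2}{t^2-\mu^2},\qquad\frac\alpha{\alpha+\beta}=\frac{(t^2-\mu^2)(1-\lambda_k^2)}{(\lambda_k^2-\mu^2)(1-t^2)} .$$
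Letting $t\downarrow\delta$ gives
$$\sum_{i\text{ discarded}}w_i\le L(\mu)\,R^2_{Z,Y}.\tag{8}$$
For the theorem, take $\mu=0$ and discard every $i>k$. □

*Proof of Theorem 4.* The function $\psi$ decreases on each side of $t$ and is negative below $t$. In (5), the kept weights have coefficients at most $\psi(\lambda_k)$. The discarded weights have arguments in $[-\lambda_{j+1},\delta]$, and hence coefficients at most $\psi(-\lambda_{j+1})$. So the discarded fraction is at most
$$\frac{\psi(\lambda_k)}{\psi(\lambda_k)-\psi(-\lambda_{j+1})}=\frac{(1-\lambda_k)(\lambda_{j+1}+t)}{(1-t)(\lambda_{j+1}+\lambda_k)}.$$
Let $t\downarrow\delta$. The last claim holds because $G$ is nondecreasing. □

### 6.2 Proof of Theorem 5

In the constructions below the views are not padded. Every target lies in $\mathcal H$, so only condition (1) has to be checked. The first lemma gives hidden states inside one view. Let $s(\mu)=\mu^2/(1-\mu^2)$.

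**Lemma 11.** *Let $\mathcal H\subseteq\mathcal X_1$. Suppose every $z=\sum_i\xi_iu_i$ orthogonal to $\mathcal H$ satisfies $\sum_is(\lambda_i)\xi_i^2\le s(\delta)\|z\|^2$. Then (1) holds.*

*Proof.* Let $y=\sum_i\zeta_iv_i$, and write $\tilde y=z+n$ with $z=\sum_i\xi_iu_i\in\mathcal X_1$ and $n\perp\mathcal X_1$. Then $z\perp\mathcal H$ and $\|n\|^2=\sum_i(1-\lambda_i^2)\zeta_i^2$. By Cauchy–Schwarz,
$$\|z\|^2=\langle z,y\rangle=\sum_i\lambda_i\xi_i\zeta_i\le\sqrt{s(\delta)}\,\|z\|\,\|n\| .$$
Hence $\|z\|\le\delta\|\tilde y\|$. For $x\in\mathcal X_1$ we have $\tilde x\in\mathcal X_1$, so $\langle\tilde x,\tilde y\rangle=\langle\tilde x,z\rangle$, and (1) follows. □

The second lemma gives hidden states that straddle the views. Put
$$\mathcal K_1=\mathrm{span}(u_1,\dots,u_k),\qquad\mathcal K_2=\mathrm{span}(v_1,\dots,v_k),\qquad\mathcal K=\mathcal K_1+\mathcal K_2 .$$

**Lemma 12.** *Suppose $\lambda_{k+1}\le\delta<\lambda_k$ and $\lambda_1<1$. Fix $\tau_1,\dots,\tau_k\in[-\delta,\delta]$, and define a quadratic form on $\mathcal K$ by*
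$$Q(Y)=\sum_{i\le k}\frac{(1-\lambda_i)\langle Y,p_i\rangle^2-(1+\lambda_i)\langle Y,q_i\rangle^2}{\lambda_i-\tau_i}.$$
*Every $Y\in\mathcal K$ with $Q(Y)=0$ lies in a $k$-dimensional space $\mathcal H$ that satisfies (1).*

*Proof.* For $i\le k$, let
$$u_i'=\frac{u_i-\lambda_iv_i}{\sqrt{1-\lambda_i^2}},\qquad v_i'=\frac{v_i-\lambda_iu_i}{\sqrt{1-\lambda_i^2}}.$$
Each family is orthonormal. Also $u_i'\perp\mathcal K_2$, $v_i'\perp\mathcal K_1$, and $\langle u_i',v_j'\rangle=-\lambda_i\mathbf 1\{i=j\}$.

Write $Y=y_1+y_2$ with $y_\ell\in\mathcal K_\ell$, and put $\xi_i=\langle y_1,u_i'\rangle$ and $\zeta_i=\langle y_2,v_i'\rangle$. Then $\xi_i$ and $\zeta_i$ are the two numbers
$$\sqrt{(1-\lambda_i)/2}\,\langle Y,p_i\rangle\pm\sqrt{(1+\lambda_i)/2}\,\langle Y,q_i\rangle .$$
So $Q(Y)=2\sum_i\xi_i\zeta_i/(\lambda_i-\tau_i)$.

If $y_2=0$, take $\mathcal H=\mathcal K_1$ and use Lemma 11. Otherwise $\zeta\ne0$, and we define
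$$e_i=\frac{\zeta_i}{\lambda_i-\tau_i},\qquad e=\sum_ie_iu_i',\qquad\mathcal H=(\mathcal K_1\cap e^\perp)+\mathrm{span}(y_2).$$
The vector $e\in\mathcal K$ is nonzero and orthogonal to $\mathcal K_2$, so it is not orthogonal to $\mathcal K_1$. Thus $\dim\mathcal H=k$ and $e\perp\mathcal H$. Since $\langle y_1,e\rangle=Q(Y)/2=0$, we have $Y\in\mathcal H$.

Let $\mathcal F=\{\sum_if_iv_i':\sum_if_i\zeta_i=0\}$. This space has dimension $k-1$, is orthogonal to $\mathcal K_1$ and to $\mathcal H$, and does not contain $e$. So the orthogonal complement of $\mathcal H$ in $\mathcal K$ is $\mathcal F+\mathrm{span}(e)$. For $f\in\mathcal F$, the identity $\lambda_ie_i=\zeta_i+\tau_ie_i$ gives
$$|\langle e,f\rangle|=\Bigl|\sum_i\tau_ie_if_i\Bigr|\le\delta\|e\|\|f\| .$$
Let $g$ be the component of $e$ orthogonal to $\mathcal F$. By the last display, the sine of the angle between $g$ and $e$ is at most $\delta$.

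For $x\in\mathcal K_1$, the residual $\tilde x$ is orthogonal to $\mathcal F$, so it is a multiple of $g$. For $y\in\mathcal K_2$, the residual $\tilde y$ is orthogonal to $e$. This proves (1) on $\mathcal K_1\times\mathcal K_2$.

The components of general $x$ and $y$ along the indices $i>k$ are orthogonal to $\mathcal K$. They are unchanged by taking residuals, and their correlation is at most $\lambda_{k+1}\le\delta$ in absolute value. Adding the two contributions and applying Cauchy–Schwarz gives (1). □

*Proof of Theorem 5.* The upper bound in part 1 is trivial, and those in parts 3 and 4 are Theorems 3 and 4. For part 2, discard the indices $k<i\le d_1+k-r$ and apply (8).

For the lower bounds, fix $\phi$, and let $\mathcal W$ be the span of its $r$ coordinates. Suppose $x\perp\mathcal W$ is a unit vector and $Y$ is a unit vector in the span of $Z$. Then
$$R^2_{Z,Y}-R^2_{\phi(X),Y}\ge\langle x,Y\rangle^2.\tag{9}$$

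*Part 1.* If $r<k$, choose a unit $x\in\mathcal K_1\cap\mathcal W^\perp$ and let $\mathcal H=\mathcal K_1$. If $\lambda_k\le\delta$, choose a unit $x\in\mathcal X_1\cap\mathcal W^\perp$ and let $\mathcal H=\mathrm{span}(u_1,\dots,u_{k-1},x)$. Lemma 11 applies in both cases. Take $Y=x$ in (9).

*Parts 2 and 3.* Let $I=\{d_1+k-r,\dots,d_1\}$ and $\mu=\lambda_{d_1+k-r}$. Define $\theta\in[0,\pi/2)$ by
$$\tan^2\theta=\frac{s(\delta)-s(\mu)}{s(\lambda_k)-s(\delta)},\qquad\text{so that}\qquad\sin^2\theta=L(\mu).$$
The $u_i$ with $i\le k$ or $i\in I$ span $r+1$ dimensions, so their span contains a unit $x\perp\mathcal W$. After changing its sign if necessary, write
$$x=x_0+m\,(\cos\varphi\;u_k+\sin\varphi\;z),$$
where $x_0\in\mathrm{span}(u_1,\dots,u_{k-1})$, $m\ge0$, $0\le\varphi\le\pi/2$, and $z$ is a unit vector in $\mathrm{span}(u_i:i\in I)$. Put
$$\theta'=\min(\theta,\varphi),\qquad h=\cos\theta'\,u_k+\sin\theta'\,z,\qquad\mathcal H=\mathrm{span}(u_1,\dots,u_{k-1},h).$$
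If $\sum_i\xi_iu_i\perp\mathcal H$, then $\xi_i=0$ for $i<k$, and $\xi_k^2\le\tan^2\theta\sum_{i\in I}\xi_i^2$. Consequently
$$\sum_i\bigl(s(\lambda_i)-s(\delta)\bigr)\xi_i^2\le\bigl(s(\lambda_k)-s(\delta)\bigr)\xi_k^2-\bigl(s(\delta)-s(\mu)\bigr)\sum_{i\in I}\xi_i^2\le0 ,$$
and Lemma 11 applies. Since $0\le\varphi-\theta'\le\pi/2-\theta$,
$$\|Px\|^2=\|x_0\|^2+m^2\cos^2(\varphi-\theta')\ge\sin^2\theta .$$
Take a unit $Y\in\mathcal H$ with $\langle x,Y\rangle=\|Px\|$. Then (9) gives a loss of at least $L(\mu)$, both for $Z=X^{(1)}$ and for $Z=X$.

*Part 4.* Write $r=k+j$ with $0\le j<k$. In Lemma 12, take $\tau_k=\delta$, and $\tau_i=-\delta$ for $i<k$. The form $Q$ is diagonal in the basis $(p_i,q_i)$, with values $\omega_i$ at $p_i$ and $-\nu_i$ at $q_i$, where
$$\omega_i=\frac{1-\lambda_i}{\lambda_i-\tau_i},\qquad\nu_i=\frac{1+\lambda_i}{\lambda_i-\tau_i}.$$
Both sequences are nondecreasing in $i$, and $0<\omega_i\le\nu_i$.

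The space $\mathcal N=\mathcal K\cap\mathcal W^\perp$ has dimension at least $k-j$. If $Q$ vanishes at a unit $x\in\mathcal N$, then $Y=x$ has loss $1$. Otherwise $Q$ is definite on $\mathcal N$.

Suppose it is negative definite. By counting dimensions in $\mathcal K$, there is a unit vector
$$x\in\mathcal N\cap\mathrm{span}(p_1,\dots,p_k,q_1,\dots,q_{j+1}).$$
Up to sign, $x=\cos\varphi\,p_k+\sin\varphi\,z$, where $0<\varphi\le\pi/2$ and $z\perp p_k$ is a unit vector with $Q(z)\ge-\nu_{j+1}$. For $Y_\theta=\cos\theta\,p_k+\sin\theta\,z$ we have
$$Q(Y_\theta)=\omega_k\cos^2\theta+Q(z)\sin^2\theta .$$
This is positive at $\theta=0$ and negative at $\theta=\varphi$, so it vanishes at some $\theta\in(0,\varphi)$. By Lemma 12, this $Y_\theta$ satisfies Assumption 1. Moreover
$$\langle x,Y_\theta\rangle^2=\cos^2(\varphi-\theta)\ge\sin^2\theta=\frac{\omega_k}{\omega_k-Q(z)}\ge\frac{\omega_k}{\omega_k+\nu_{j+1}} .$$

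If $Q$ is positive definite on $\mathcal N$, apply the same argument to $-Q$, exchanging the $p_i$ with the $q_i$. It gives $\nu_k/(\nu_k+\omega_{j+1})$, which is at least as large.

By (9), $M_r(X)\ge\omega_k/(\omega_k+\nu_{j+1})$. This equals $G(\lambda_{j+1})$ if $j+1<k$, and $(1-\lambda_k)/2$ if $j+1=k$. □

### 6.3 Proof of Theorem 6

Put $\sigma=\sqrt{1-\rho^2}$, $\kappa=\sqrt{1-\delta^2}$ and $t_0=\delta\rho/(1-\sigma\kappa)$. Since $\kappa>\sigma$, we have $\sqrt{1-t_0^2}=(\kappa-\sigma)/(1-\sigma\kappa)$. Therefore
$$t_0\rho-\delta\sigma\sqrt{1-t_0^2}=\delta.\tag{10}$$

*Upper bound.* We may assume the loss is positive. Then $\Delta(X^{(1)})=\langle x,Y\rangle^2$ for some unit $x\in\mathrm{span}(u_i:i>k)$. By (2), this is at most $t^2$, where $t=\|Px\|>0$.

By hypothesis, the adjoint of $P:\mathcal X_2\to\mathcal H$ is bounded below by $\rho$. So there is $y\in\mathcal X_2$ with $Py=Px$ and $\|y\|\le t/\rho$, and hence $\|\tilde y\|\le t\sigma/\rho$. Using $\lambda_{k+1}\le\delta$ and (1),
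$$t^2=\langle x,y\rangle-\langle\tilde x,\tilde y\rangle\le\frac{\delta t}\rho+\delta\sqrt{1-t^2}\,\frac{t\sigma}\rho .$$
Thus $t\rho-\delta\sigma\sqrt{1-t^2}\le\delta$. The left side increases strictly in $t$, so (10) gives $t\le t_0$.

*Lower bound.* Let the views consist of $r+1$ independent standard Gaussian pairs with correlation $\delta$, together with $k-1$ further independent coordinates common to both views. Given $r$ features of $X^{(1)}$, rotate the $r+1$ pairs so that the first pair $(x,y)$ has $x$ orthogonal to all the features. By (10), this pair can be realized as
$$x=t_0h+\sqrt{1-t_0^2}\,n_1,\qquad y=\rho h+\sigma n_2 .$$
Here $h,n_1,n_2$ are standard Gaussians, independent of the other coordinates, with $h$ independent of $(n_1,n_2)$ and $\langle n_1,n_2\rangle=-\delta$.

Let $H$ consist of $h$ and the common coordinates, and let $Y=h$. The hypotheses hold, and $\mathbb E[Y\mid X^{(1)}]=t_0x$ is orthogonal to the features. So the loss is $t_0^2$. □

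### 6.4 Proof of Theorem 8

By (3), $a_i^2+b_i^2=(1+\lambda_i)w_i^++(1-\lambda_i)w_i^-$. Adding the two redundancy inequalities therefore gives
$$2\epsilon\ge\sum_i\bigl((1-\lambda_i)w_i^++(1+\lambda_i)w_i^-\bigr)\ge\frac12\sum_i(1-\lambda_i^2)(w_i^++w_i^-).$$
For each choice of $Z$ we have $w_i\le w_i^++w_i^-$. So the weights $z_i=(1-\lambda_i^2)w_i$ sum to at most $4\epsilon$, and
$$\Delta(Z)\le\frac1{1-\lambda_{k+1}^2}\sum_{i>k}z_i .$$
This proves the first bound.

Under Assumption 1, inequality (4) reads $\sum_iz_i/(\lambda_i^2-t^2)\ge0$. The observation in Section 6.1, with $\alpha=1/(\lambda_k^2-t^2)$ and $\beta=1/t^2$, gives $\sum_{i>k}z_i\le4\epsilon t^2/\lambda_k^2$. Let $t\downarrow\delta$. □

## 7 Discussion

CCA does not need the views to be conditionally uncorrelated. It needs the residual correlation to be weaker than the $k$-th canonical correlation, and its worst-case loss is then the ratio of the odds $\delta^2/(1-\delta^2)$ and $\lambda_k^2/(1-\lambda_k^2)$.

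For prediction from both views, Theorem 5 gives bounds rather than exact values in two cases. One is $r=2k-1$ with $\delta>0$. The other is $r\ge2k$ when neither view has enough directions uncorrelated with the other. We do not claim that Corollary 7 is sharp. Like the theorem they extend, our results concern population moments, and we report no experiments.
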